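\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\ninf}[1]{\left\lVert#1\right\rVert_\infty}
\newcommand{\Qs}{Q^\star}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}

\title{How Much Memory Does StaQ Need?\\ A Sharp Threshold for Finite Memory Policy Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Contribution(s)}
\begin{enumerate}
\item We prove that StaQ, with memory $M$, averaging weight $\beta$ and discount $\gamma$, converges whenever $\beta^M\le((1-\gamma)/\gamma)^2$, and that no larger bound on $\beta^M$ suffices.

\textbf{Context:} \citet{staq} require $\beta^M$ to be below roughly $(1-\gamma)^3/8$. They do not determine whether any condition is necessary.

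\item For each $M\ge2$, we locate the boundary between convergence and failure up to an absolute constant. We also find its exact asymptotics as $\gamma\to1$.

\textbf{Context:} Our counterexamples are finite MDPs, with exact evaluation and the usual uniform initial policy. They have many states and actions.

\item We bound the policy loss under evaluation errors, with a better dependence on the horizon and, for large memory, a faster rate.

\textbf{Context:} The earlier bound concerns the logits and loses a factor $2/(1-\gamma)$ when converted to a policy guarantee.
\end{enumerate}

\begin{abstract}
Entropy regularized Policy Mirror Descent (PMD) acts on a geometric average, with ratio $\beta$, of all past Q-functions. StaQ makes this practical by storing only the last $M$ of them, and is known to converge when the discarded weight $\beta^M$ is at most of order $(1-\gamma)^3$. We determine how much weight can be discarded. StaQ converges on every finite MDP if $\beta^M\le((1-\gamma)/\gamma)^2$. This bound is exact: for any larger value of $\beta^M$ and all large $M$, there is a finite MDP on which StaQ stays bounded away from optimality forever, even with exact policy evaluation. For each individual $M\ge2$, our sufficient and necessary conditions agree up to an absolute constant, and as $\gamma\to1$ the boundary is $\beta^{M+1}\sim(1-\gamma)^2$. The convergence proof also preserves the averaging of evaluation errors and improves the worst-case bound on the policy loss by a factor of the horizon.
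\end{abstract}

\section{Introduction}
Penalizing the Kullback-Leibler divergence between consecutive policies is a standard way to stabilize Reinforcement Learning (RL). Combined with an entropy bonus of weight $\tau$, it gives a form of Policy Mirror Descent (PMD) whose logits average all previous Q-function estimates. Errors in these estimates can then cancel \citep{vieillard}, but the average cannot be stored when each estimate is a neural network. The StaQ algorithm of \citet{staq} truncates it to the last $M$ estimates,
\begin{equation}\label{eq:staq}
\pi_k\propto\exp\Big(\frac1\tau\sum_{i=0}^{M-1}w_i\,q_{k-1-i}\Big),\qquad w_i=\frac{(1-\beta)\beta^i}{1-\beta^M},
\end{equation}
where $\beta\in(0,1)$. Their main theorem shows that this update converges, up to an error floor caused only by evaluation errors, provided that
\begin{equation}\label{eq:old}
\beta^M<\frac{(1-\gamma)^3}{(1+\gamma)(1-\gamma)^2+4(\gamma+\gamma^2)} .
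\end{equation}

It is not obvious that any condition is needed. With $M=1$, StaQ is soft policy iteration, and with $M=\infty$ it is exact PMD. Both always converge. We show that the intermediate values can fail, and that the correct condition is
\begin{equation}\label{eq:new}
\beta^M\le\Big(\frac{1-\gamma}{\gamma}\Big)^2 .
\end{equation}
Sec.~\ref{sec:upper} proves convergence under \eqref{eq:new}, with evaluation errors. Sec.~\ref{sec:lower} shows that the right-hand side cannot be increased, for any $\gamma>1/2$. For $\gamma\le1/2$ the condition always holds. All proofs are in App.~\ref{app:proofs}.

\section{Related Work}
\textbf{Policy Mirror Descent.} Linear convergence of regularized PMD with unlimited memory is due to \citet{cen}, \citet{lan} and \citet{zhan}. More recently, \citet{tdpmd} treat critics that make one temporal-difference step per iteration, and \citet{nanda} analyze natural policy gradient as a smoothed policy iteration. Theorem~5.1 of \citet{staq} is the closest result to ours, and the only convergence guarantee for \eqref{eq:staq} that we know of. The proof of our Theorem~\ref{thm:rate} reuses their argument for untruncated policy iteration.

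\textbf{Error propagation in policy iteration.} Tracking the Bellman residual is a classical technique \citep{munos}. In particular, \citet{tsitsiklis} observed that one side of the residual of a running average of value functions decays geometrically. Our Lemma~\ref{lem:res} measures how deletion disturbs this property. The averaging effect of regularization was established for value iteration by \citet{vieillard}, and extended to policy iteration by \citet{staq}.

\textbf{Failure of policy iteration.} \citet[Sec.~6.2]{ndp} use a chain of states to show that evaluation errors can be amplified by $(1-\gamma)^{-2}$. The layered states in our counterexamples are inspired by that chain, but here no error is injected. \citet{chen} obtains a cycle in optimistic policy iteration from nonuniform state updates, whereas StaQ updates all states together.

\textbf{Parallels with online learning.} At each state, StaQ follows the regularized leader over a sliding window. The telescoping in Lemma~\ref{lem:res} is a relative of the be-the-leader argument \citep{kalai}. Windowed learners are known to behave badly against adversarial losses \citep{recall}. Our difficulty is that the losses are not free to choose: they must be the Q-functions of the algorithm's own policies in one fixed MDP.

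\section{Preliminaries}\label{sec:prelim}
Consider a finite MDP $(S,A,R,P,\gamma)$ with $|R|\le R_x$ and $\gamma\in(0,1)$. We view $P$ as an $|S||A|\times|S|$ matrix and a policy $\pi$ as an $|S|\times|S||A|$ matrix. Inequalities between vectors are entrywise. With $h(p)=p\cdot\log p$ and $\tau>0$, the regularized Bellman operators are
\[
T^\pi f=R+\gamma P\,[\pi f-\tau h(\pi)],\qquad Tf=\max_\pi T^\pi f,
\]
with fixed points $Q^\pi$ and $\Qs$. We use the following standard facts \citep{geist}. The map $T^\pi$ is affine. The maximum in $Tf$ is attained by $\pi\propto\exp(f/\tau)$. The policy $\pi^\star\propto\exp(\Qs/\tau)$ satisfies $Q^{\pi^\star}=\Qs\ge Q^\pi$ for all $\pi$. Finally, $\ninf{Q^\pi}\le V_m:=R_m/(1-\gamma)$, where $R_m=R_x+\gamma\tau\log|A|$.

Write $\rho=\beta^M$ for the discarded weight. For any sequence $(f_k)$, let $\bar f_k=\sum_{i=0}^{M-1}w_if_{k-1-i}$. Then
\begin{equation}\label{eq:rec}
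\bar f_{k+1}=\beta\bar f_k+w_0(f_k-\rho f_{k-M}),\qquad \beta+w_0-w_0\rho=1 .
\end{equation}
At iteration $k\ge0$, StaQ plays $\pi_k\propto\exp(x_k/\tau)$ with $x_k=\bar q_k$. It then computes $q_k=Q_k+\epsilon_k$, where $Q_k=Q^{\pi_k}$ and $\epsilon_k$ is the evaluation error. It starts from $q_j=0$ for $j<0$, so $\pi_0$ is uniform. We abbreviate
\[
T_k=T^{\pi_k},\quad P_k=P\pi_k,\quad \mu_k=(I-\gamma P_k)^{-1},\quad e_k=\Qs-Q_k,\quad \delta_k=(I-\gamma P_k)\epsilon_k .
\]
Thus $e_k$ is the policy loss, and $\delta_k=q_k-T_kq_k$ is the Bellman residual of the critic.

Adding a constant to some $q_j$ changes no policy. In the upper bounds we therefore set, for $j<0$, $q_j=Q_j=-V_m\one$, $\epsilon_j=\delta_j=0$ and $\pi_j=\pi_0$. This only shifts $x_k$ by a constant when $k<M$. For all $j\in\mathbb Z$ we then have
\begin{equation}\label{eq:facts}
T_jx_j=Tx_j,\qquad T_jQ_j\ge Q_j,\qquad T_jq_j\ge q_j-\delta_j,\qquad 0\le e_j\le2V_m\one .
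\end{equation}
Our results are expressed through the quantity
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{\gamma^2}{(1-\gamma)^2}\,\beta^M(1-w_0^2).
\end{equation}
Condition \eqref{eq:new} implies $\Gamma<1$, and $\Gamma=0$ when $M=1$.

\section{Convergence and averaging of error}\label{sec:upper}
\subsection{Convergence of finite memory PMD}
A policy inherits the accuracy of its logits when $x_k\le Tx_k$. We therefore ask by how much truncation can violate this inequality.

\begin{lem}[Bellman residual of the logits]\label{lem:res}
Let $v_0=w_0(1-w_0)$ and $v_i=w_i$ for $1\le i<M$, so that $\sum_iv_i=1-w_0^2$. For $k\ge0$, we have $x_{k+1}-Tx_{k+1}\le\bar\delta_{k+1}+\rho J_k$, where
\[
J_k:=\sum_{i=0}^{M-1}w_iT_{k-i}q_{k-M-i}-Tx_{k+1-M}\le\gamma\sum_{i=0}^{M-1}v_i\big(\ninf{e_{k-M-i}}+2\ninf{\epsilon_{k-M-i}}\big)\one .
\]
\end{lem}

The lemma contains no factor $1/(1-\gamma)$, and the recent errors enter only through their average. This leads to the following result.

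\begin{thm}[Convergence of finite memory PMD]\label{thm:conv}
Define
\[
S_k=\gamma\ninf{\bar\epsilon_k}+\frac{\gamma}{1-\gamma}\ninf{\bar\delta_k}+2(1-\gamma)\Gamma\max_{M<i\le2M}\ninf{\epsilon_{k-i}},\qquad S_k^{\max}=\max_{0\le j\le k}S_j .
\]
If $\Gamma<1$, in particular if \eqref{eq:new} holds, then for all $k\ge0$,
\[
\ninf{\Qs-Q_k}\le2V_m\big(\gamma+(1-\gamma)\Gamma\big)^{k/(2M)}+\frac{S_k^{\max}}{(1-\gamma)(1-\Gamma)} .
\]
\end{thm}

The logits converge as well, since $\Qs-x_k=\bar e_k-\bar\epsilon_k$. If $\ninf{\epsilon_k}\le\sigma$ for all $k$, the error floor is at most $\frac{2\sigma}{1-\Gamma}\big(\frac{\gamma}{(1-\gamma)^2}+\Gamma\big)$. For $M=1$ this is the classical bound $2\gamma\sigma/(1-\gamma)^2$ \citep{ndp}. Under the same assumption, Theorem~5.1 and Lemma~4.1 of \citet{staq} give a policy loss of order $\sigma/(1-\gamma)^3$.

The matrix that multiplies $\epsilon_k$ in $\delta_k$ is determined before $\epsilon_k$ is drawn. Unbiased errors therefore provably cancel.

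\begin{cor}[Averaging of unbiased errors]\label{cor:noise}
Suppose $\Gamma<1$, $\ninf{\epsilon_j}\le\sigma$ and $\mathbb E[\epsilon_j\mid\epsilon_0,\dots,\epsilon_{j-1}]=0$ for all $j$. Fix $k\ge1$ and $p\in(0,1)$. With probability at least $1-p$, the last term in Theorem~\ref{thm:conv} is at most
\[
\frac{2\sigma}{1-\Gamma}\left(\frac{\gamma\sqrt{2w_0\log(4k|S||A|/p)}}{(1-\gamma)^2}+\Gamma\right).
\]
\end{cor}

\subsection{Convergence rate}
The rate in Theorem~\ref{thm:conv} is conservative. With a little more memory, it can be replaced by one that approaches the rate of exact PMD.

\begin{thm}[Convergence rate]\label{thm:rate}
Let $d\in(\max\{\gamma,\beta\},1)$ satisfy
\begin{equation}\label{eq:rate}
2(1+\gamma^2)\,w_0\,(\beta/d)^M\le(1-\gamma)(d-\gamma)(d-\beta).
\end{equation}
Let $A_i=\gamma P_i\mu_i(I-\gamma P_{i-1})$, $\epsilon_i'=\epsilon_i-\rho\epsilon_{i-M}$, $E_k=w_0\sum_{i=0}^{k-1}\beta^{k-1-i}(\epsilon'_i-A_i\epsilon'_{i-1})$ and $E_k^{\max}=\max_{0\le j\le k}\ninf{E_j}$. Then for all $k\ge0$,
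\[
\ninf{\Qs-Q_k}\le\frac{4R_m}{d-\gamma}\,d^k+\frac{2\gamma}{1-\gamma}E_k^{\max}+2S_k^{\max}.
\]
\end{thm}

Every $d\in(\max\{\gamma,\beta\},1)$ is admissible once $M$ is large. The rate of \citet{staq} is the root $d_0\in(\gamma_M,1)$ of $d^{2M}(d-\gamma_M)=c$, where $\gamma_M=\frac{\gamma}{1-\rho}$ and $c=\frac{\rho}{1-\rho}\big(\frac{4\gamma(1+\gamma)}{(1-\gamma)^2}+\gamma\big)$. We check in App.~\ref{app:rate} that, if $\gamma\ge1/2$ and \eqref{eq:old} holds, then $d_0>\sqrt\beta$ and some $d<d_0$ satisfies \eqref{eq:rate}.\footnote{We do not compare prefactors. The prefactor $\ninf{\Qs}$ printed in \citet{staq} needs a correction for the first iterations. With one state, rewards $0$ and $-1$, $\gamma=0.9$, $\beta=1/2$ and small $\tau$, we have $\ninf{\Qs-w_0Q_0}>2\ninf{\Qs}$.}

\section{The memory threshold}\label{sec:lower}
In this section evaluation is exact. Call $(\gamma,\beta,M)$ \emph{safe} if $Q_k\to\Qs$ for every $\tau>0$ and every finite MDP with discount $\gamma$. Call it \emph{unsafe} if, for every $\tau>0$, some such MDP has $\liminf_k\ninf{\Qs-Q_k}>0$.

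\begin{thm}[Exact threshold on the discarded weight]\label{thm:exact}
Let $((1-\gamma)/\gamma)^2<\rho_0<1$. There is $M_0=M_0(\gamma,\rho_0)$ such that $(\gamma,\beta,M)$ is unsafe whenever $M\ge M_0$ and $\beta^M\ge\rho_0$. Hence, for all $\gamma,\rho\in(0,1)$,
\[
(\gamma,\rho^{1/M},M)\text{ is safe for every }M\ge1\quad\Longleftrightarrow\quad\rho\le\Big(\frac{1-\gamma}{\gamma}\Big)^2 .
\]
\end{thm}

The value of $M_0$ in our proof is very large. A second construction covers every memory size, at the price of a constant.

\begin{thm}[Failure for every memory size]\label{thm:all}
Let $M\ge2$. If $\Gamma>9\big(1+\frac{\beta^M}{1-\gamma}\big)$, then $(\gamma,\beta,M)$ is unsafe. In particular, it is unsafe if $\Gamma\ge150$.
\end{thm}

So the single number $\Gamma$ decides convergence up to an absolute constant, over the entire parameter range. For fixed $M$ and a long horizon, the constant can again be found exactly.

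\begin{cor}[Fixed memory and long horizon]\label{cor:fixed}
Fix $M\ge2$ and $\kappa>0$, and let $\beta^{M+1}=\kappa(1-\gamma)^2$. For all $\gamma$ close enough to $1$, the triple $(\gamma,\beta,M)$ is safe if $\kappa<1$ and unsafe if $\kappa>1$.
\end{cor}

\subsection{How the cycle sustains itself}
Informally, the counterexamples close a feedback loop. Suppose that some values oscillate with amplitude $U$. Deleting old Q-functions can make a state switch actions at just the right times, so that over one window it beats each fixed action by about $\gamma\rho U$. A slightly suboptimal self-loop at that state then looks best. Playing it makes the cost jump by a factor $1/(1-\gamma)$ more. A chain of states adds up such jumps and gains a further factor $\gamma/(1-\gamma)$. The result is an oscillation of amplitude $\gamma^2\rho U/(1-\gamma)^2$, which can serve as the original one exactly when \eqref{eq:new} fails.

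\subsection{Practical implications}
For fixed $\beta$ and $\gamma\to1$, the memory beyond which convergence is guaranteed is asymptotic to $2\log\frac1{1-\gamma}/\log\frac1\beta$. Condition \eqref{eq:old} has $3$ in place of $2$. For $\gamma=\beta=0.99$, it asks for $M\ge1581$. Our results show that $M\ge915$ is safe and that every $M$ from $2$ to $686$ is unsafe.

The experiments of \citet{staq} use $\gamma=0.99$ and $M=300$. With six actions, their final regularization weights give $\beta\approx0.989$ and $\Gamma\approx350$, which is unsafe. This does not conflict with their good results, since our MDPs are adversarial and have at least $2M$ actions. It shows that explaining those results requires assumptions on the environment.

\section{Conclusion}
Truncating PMD is harmless on all finite MDPs as long as the discarded weight is at most $((1-\gamma)/\gamma)^2$, and no larger bound works for all memory sizes. For a given pair $(\beta,M)$, outside the two limits treated above, we know the boundary only up to a constant factor. Closing that gap remains open, as does the threshold for MDPs with few actions.

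\appendix
\section*{Supplementary Materials}
\section{Proofs}\label{app:proofs}
Let $P_\star=P\pi^\star$, and let $\mathrm{sp}(f)=\max f-\min f$. For stochastic matrices $\Pi$ and $\Pi'$, we have $(\Pi-\Pi')f\le\mathrm{sp}(f)\one$.

\subsection{Proof of Lemma~\ref{lem:res}}
\begin{proof}
The coefficients in \eqref{eq:rec} sum to one and $T_j$ is affine. With \eqref{eq:facts}, this gives, for every $j\in\mathbb Z$,
\[
Tx_{j+1}\ge T_jx_{j+1}=\beta Tx_j+w_0(T_jq_j-\rho T_jq_{j-M}).
\]
Applying this for $j=k,k-1,\dots,k-M+1$ yields
\[
Tx_{k+1}\ge\rho Tx_{k+1-M}+\sum_{i=0}^{M-1}w_i\big(T_{k-i}q_{k-i}-\rho T_{k-i}q_{k-M-i}\big)\ge x_{k+1}-\bar\delta_{k+1}-\rho J_k .
\]

It remains to bound $J_k$. Let $c_j=\Qs-T_j\Qs\ge0$ and $f_i=\Qs-q_{k-M-i}=e_{k-M-i}-\epsilon_{k-M-i}$. Then
\[
T_{k-i}q_{k-M-i}=\Qs-c_{k-i}-\gamma P_{k-i}f_i .
\]
With $\tilde P=w_0P_k+(1-w_0)P_\star$, we also have
\[
Tx_{k+1-M}\ge w_0T_kx_{k+1-M}+(1-w_0)T^{\pi^\star}x_{k+1-M}=\Qs-w_0c_k-\gamma\tilde P\sum_iw_if_i .
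\]
The terms in $c_k$ cancel in $J_k$, and the other $c_{k-i}$ appear with a negative sign. Therefore
\[
J_k\le\gamma\sum_iw_i(\tilde P-P_{k-i})f_i\le\gamma\sum_iv_i\,\mathrm{sp}(f_i)\one ,
\]
where for $i=0$ we used $\tilde P-P_k=(1-w_0)(P_\star-P_k)$. Since $e_j\ge0$, we have $\mathrm{sp}(f_i)\le\ninf{e_{k-M-i}}+2\ninf{\epsilon_{k-M-i}}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv} and Corollary~\ref{cor:noise}}
\begin{proof}
Let $z_k$ be the largest entry of $\Qs-x_k$. Then
\begin{equation}\label{eq:z}
\Qs-Tx_k\le\Qs-T^{\pi^\star}x_k=\gamma P_\star(\Qs-x_k)\le\gamma z_k\one .
\end{equation}
For $k\ge0$, we have $Q_k-x_k=\mu_k(Tx_k-x_k)$ and $Q_k=Tx_k+\gamma P_k(Q_k-x_k)$. Hence
\begin{equation}\label{eq:id}
e_k=(\Qs-Tx_k)+\gamma P_k\mu_k(x_k-Tx_k).
\end{equation}
The matrix $\gamma P_k\mu_k$ is nonnegative, with row sums $\gamma/(1-\gamma)$. As $e_{k+1}\ge0$, Lemma~\ref{lem:res} gives
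\begin{equation}\label{eq:basic}
\ninf{e_{k+1}}\le\gamma z_{k+1}+\frac{\gamma^2\rho}{1-\gamma}\sum_iv_i\ninf{e_{k-M-i}}+S_{k+1}-\gamma\ninf{\bar\epsilon_{k+1}} .
\end{equation}
Let $\chi=\gamma+(1-\gamma)\Gamma<1$. Using $z_{k+1}\le\sum_iw_i\ninf{e_{k-i}}+\ninf{\bar\epsilon_{k+1}}$, we obtain
\[
\ninf{e_{k+1}}\le\chi\max_{0\le i<2M}\ninf{e_{k-i}}+S_{k+1}.
\]
Fix $K$. The bound $\ninf{e_k}\le2V_m\chi^{k/(2M)}+S_K^{\max}/(1-\chi)$ holds for $k\le0$ by \eqref{eq:facts}, and extends to all $k\le K$ by induction. Since $1-\chi=(1-\gamma)(1-\Gamma)$, the theorem follows.

For the corollary, $\pi_j$ is a function of $\epsilon_0,\dots,\epsilon_{j-1}$. So the entries of $\epsilon_j$ and $\delta_j$ are martingale differences, bounded by $\sigma$ and $(1+\gamma)\sigma$ respectively. Also $\sum_iw_i^2\le w_0$. Let $L=\log(4k|S||A|/p)$. The Azuma--Hoeffding inequality and a union bound show that, with probability at least $1-p$,
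\[
\ninf{\bar\epsilon_j}\le\sigma\sqrt{2w_0L}\quad\text{and}\quad\ninf{\bar\delta_j}\le(1+\gamma)\sigma\sqrt{2w_0L}\qquad\text{for all }j\le k .
\]
On this event, $S_k^{\max}\le\frac{2\gamma\sigma}{1-\gamma}\sqrt{2w_0L}+2(1-\gamma)\Gamma\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
\begin{proof}
Let $y_j=(q_j-\rho q_{j-M})/(1-\rho)$ and $\tilde\epsilon_j=y_j-Q_j$. Then $\tilde\epsilon_{-1}=0$ and
\begin{equation}\label{eq:y}
x_{j+1}=\beta x_j+(1-\beta)y_j,\qquad(1-\beta)\tilde\epsilon_j=w_0\epsilon'_j+w_0\rho(e_{j-M}-e_j).
\end{equation}
In other words, StaQ is untruncated PMD with the critic $y_j$. Up to \eqref{eq:fast}, we follow the proof of Theorem~4.4 of \citet{staq}.

Let $j\ge-1$. From $T_{j+1}x_{j+1}\ge T_jx_{j+1}$ and $T_{j+1}x_j\le T_jx_j$, we get $T_{j+1}y_j\ge T_jy_j$. Therefore
\begin{equation}\label{eq:improve}
Q_{j+1}-y_j=\mu_{j+1}(T_{j+1}y_j-y_j)\ge-\mu_{j+1}(I-\gamma P_j)\tilde\epsilon_j .
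\end{equation}
Since $Q_{j+1}=T_{j+1}y_j+\gamma P_{j+1}(Q_{j+1}-y_j)$, this gives $y_{j+1}\ge T_{j+1}y_j+\tilde\epsilon_{j+1}-A_{j+1}\tilde\epsilon_j$. Moreover, $(1-\beta)T_{j+1}y_j\ge Tx_{j+1}-\beta Tx_j$. Hence
\begin{equation}\label{eq:fast}
x_{j+2}-Tx_{j+1}\ge\beta(x_{j+1}-Tx_j)+(1-\beta)(\tilde\epsilon_{j+1}-A_{j+1}\tilde\epsilon_j).
\end{equation}
We have $x_0-Tx_{-1}\ge-2R_m\one$ and $1+\ninf{A_i}\le\frac{1+\gamma^2}{1-\gamma}$. Unrolling \eqref{eq:fast} and using \eqref{eq:z} and \eqref{eq:y}, we obtain
\begin{equation}\label{eq:zrec}
z_{k+1}\le\gamma z_k+2R_m\beta^{k+1}+\ninf{E_{k+1}}+\frac{1+\gamma^2}{1-\gamma}\,w_0\rho\sum_{i=0}^k\beta^{k-i}\max_{i-1-M\le l\le i}\ninf{e_l}.
\end{equation}

Let $\omega=w_0(\beta/d)^M/(d-\beta)$. Then $\omega\ge\rho/(1-\rho)$, and \eqref{eq:rate} reads $\frac{1+\gamma^2}{1-\gamma}\omega\le\frac{d-\gamma}2$. Fix $K$ and set
\[
C=\frac{4R_m}{d-\gamma},\qquad Y=\frac{2\gamma E_K^{\max}}{1-\gamma}+2S_K^{\max},\qquad Z=\frac Y2+\frac{E_K^{\max}}{1-\gamma}.
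\]
We show by induction that $z_k\le Cd^k+Z$ and $\ninf{e_k}\le Cd^k+Y$ for $k\le K$. Both hold for $k\le0$ because $C\ge2V_m$. Assume that they hold up to $k$. Summing the geometric series, the last term of \eqref{eq:zrec} is at most $\frac{1+\gamma^2}{1-\gamma}\omega(Cd^k+Y)$. Also $2R_m\beta^{k+1}\le\frac{d-\gamma}2Cd^k$. Thus
\[
z_{k+1}\le Cd^{k+1}+\gamma Z+E_K^{\max}+\tfrac{1-\gamma}2Y=Cd^{k+1}+Z .
\]
Similarly, $\rho\sum_iv_i\ninf{e_{k-M-i}}\le\omega(Cd^{k+1}+Y)$, and $\frac{\gamma^2\omega}{1-\gamma}\le\frac{1-\gamma}2$. So \eqref{eq:basic} gives
\[
\ninf{e_{k+1}}\le Cd^{k+1}+\gamma Z+\tfrac{1-\gamma}2Y+S_K^{\max}=Cd^{k+1}+Y .\qedhere
\]
\end{proof}

\textbf{Comparison with $d_0$.} Let $\gamma\ge1/2$ and assume \eqref{eq:old}. Then $d_0^{2M}>c>\rho$, so $d_0>\sqrt\beta$ and $d_0-\beta>d_0(1-\sqrt\beta)\ge d_0(1-\beta)/2$. At $d=d_0$ we therefore have
\[
\omega\le\frac{2\rho}{1-\rho}\,d_0^{-2M}=\frac{2\rho}{1-\rho}\cdot\frac{d_0-\gamma_M}{c}<\frac{(1-\gamma)^2(d_0-\gamma)}{2\gamma(1+\gamma)}\le\frac{(1-\gamma)(d_0-\gamma)}{2(1+\gamma^2)} .
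\]
So \eqref{eq:rate} is strict at $d_0$, and it holds for some smaller $d$.

\subsection{From periodic signals to MDPs}\label{app:signals}
Both counterexamples describe the value of each state as a periodic function of the iteration number. We use costs, that is, negative rewards, and the original initialization $q_j=0$ for $j<0$.

Fix a period $N>M$. A \emph{signal} is an $N$-periodic map $f:\mathbb Z\to\mathbb R$, and we write $\bar f(k)=\sum_iw_if(k-1-i)$. For a possibly empty interval $I$ of integers, $\one_I$ is the indicator of $I+N\mathbb Z$. Given $g\in(0,1)$ and a finite family $\cF$ of signals, let $\cK$ be the set of signals
\[
c+\sum_j\lambda_jf_j(\cdot-t_j),\qquad c\in\mathbb R,\quad f_j\in\cF,\quad t_j\in\mathbb Z,\quad\lambda_j\ge0,\quad\sum_j\lambda_j\le g .
\]
The set $\cK$ is convex, contains the constants, and is invariant under shifts and under adding constants. Its elements will be the Q-values of actions.

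A signal $f$ is \emph{generated} if there are $p_t\in\cK$, for $t\in\mathbb Z_N$, such that
\begin{equation}\label{eq:gen}
p_t(t)=f(t)\quad\text{and}\quad\bar p_t(t)\le\bar p_{t'}(t)\qquad\text{for all }t,t'\in\mathbb Z_N .
\end{equation}
This property is preserved by shifts and by adding constants. The family $\cF$ is \emph{$g$-closed} if it contains every $\one_I$ and all its members are generated. Note that $1-\one_I$ is again the indicator of an interval. So a term $\pm\lambda\one_I$, of either sign, uses $\lambda$ of the budget $g$.

\begin{lem}[Realization]\label{lem:real}
If a $g$-closed family exists for some $g<\gamma$, then $(\gamma,\beta,M)$ is unsafe.
\end{lem}

\begin{proof}
We first study \emph{greedy StaQ}. It has no entropy term, starts from the uniform policy, and for $k\ge1$ minimizes the average $\bar q_k$ of the cost Q-functions. The action set is $\mathbb Z_N$.

\emph{Step 1: a strict cycle.} We may assume that $\cF$ is invariant under shifts. Fix $g<g'<\gamma$. For $f\in\cF$, take $p_t$ as in \eqref{eq:gen} and put
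\[
p_{f,t}=p_t-(g'-g)\one_{\{t-1\}} .
\]
Then $p_{f,t}(t)=f(t)$. The average of $\one_{\{t-1\}}$ equals $w_0$ at time $t$, and is at most $\beta w_0$ at all other times modulo $N$. Hence
\[
\bar p_{f,t}(t)+\Delta\le\bar p_{f,t'}(t)\quad\text{for }t'\ne t,\qquad\Delta:=(g'-g)(1-\beta)w_0 .
\]
We can write $p_{f,t}=c(f,t)+g'\sum_{f'\in\cF}\Pi(f'|f,t)f'$, where $\Pi(\cdot|f,t)$ is a probability vector. Unused mass is placed on the zero signal, and the signal $1-\one_{\{t-1\}}$ receives mass at least $(g'-g)/g'$.

Consider the MDP with states $\cF$, costs $c$, transitions $\Pi$ and discount $g'$. Let $\phi_k$ be the policy that plays action $k\bmod N$ everywhere. The function $f\mapsto f(k)$ solves its Bellman equation. So its Q-function is $C_k(f,t)=p_{f,t}(k)$, and $\phi_k$ is greedy for $\bar C_k$ with margin $\Delta$. It remains to enter this cycle from the uniform policy.

\emph{Step 2: a clock.} Fix $K\ge0$ and take states $s_{-1},s_0,\dots,s_K$, with discount $\gamma$. The state $s_{-1}$ is absorbing and costs nothing. At $s_j$ with $j\ge0$, action $0$ costs nothing and leads to $s_{j-1}$. Every other action costs $c_j>0$ and leads to $s_{-1}$. Let $u_j(k)\ge0$ be the value of $s_j$ at iteration $k$ of greedy StaQ, with $u_j(k)=0$ for $k<0$. We choose the $c_j$ so that
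\begin{equation}\label{eq:clock}
u_j(j)>0,\qquad u_j(k)=0\quad\text{for }k>j .
\end{equation}
For $j=0$, take $c_0=1$. For $j\ge1$, action $0$ is strictly preferred at iteration $k\ge1$ if and only if $a_k<c_j$, where
\[
a_k=\gamma\,\bar u_{j-1}(k)\Big/\sum_{i<\min\{k,M\}}w_i .
\]
By \eqref{eq:clock} for $j-1$ and by \eqref{eq:rec}, we have $a_j>0$ and $a_k\le\beta a_j$ for $k>j$. Choose $c_j\in(\beta a_j,a_j)$ distinct from $a_1,\dots,a_{j-1}$. Then \eqref{eq:clock} holds for $j$. Moreover, the comparison between action $0$ and the other actions has a positive margin, uniformly in $k\ge1$.

By \eqref{eq:clock}, $u_0,\dots,u_K$ form a basis of the sequences supported on $[0,K]$. Multiplying all the $c_j$ by $\Lambda>0$ multiplies all the $u_j$ by $\Lambda$.

\emph{Step 3: entering the cycle.} Define one MDP with discount $\gamma$ on the union of $\cF$ and the scaled clock. From $(f,t)$ it pays $c(f,t)$. It then moves according to $\Pi$ with probability $g'/\gamma$, and otherwise to a clock state drawn from a distribution $\psi(\cdot|f,t)$. At iteration $k$, the Q-function on $\cF\times\mathbb Z_N$ is that of the MDP in Step~1 with costs $c+\zeta_k$, where
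\[
\zeta_k(f,t)=(\gamma-g')\Lambda\sum_{j=0}^K\psi(s_j|f,t)\,u_j(k).
\]
Thus $\zeta_k=0$ for $k>K$. Any prescribed $\zeta_0,\dots,\zeta_K$ can be obtained up to an additive constant in each $\zeta_k$. To do so, expand each sequence $k\mapsto\zeta_k(f,t)$ in the basis $(u_j)$ and add one common number to all coefficients to make them nonnegative. Then take $\Lambda$ large and put the remaining probability on $s_{-1}$. The additive constants shift the Q-functions on $\cF\times\mathbb Z_N$ by constants and affect no decision, so we ignore them.

Set $o_k=-C_k$ for $k<0$, and define $o_k$ for $k\ge0$ recursively by $\bar o_{k+1}=0$. By \eqref{eq:rec}, $o_k=\rho o_{k-M}$ for $k\ge1$. We can therefore choose $K$ with $\ninf{o_k}\le\Delta/4$ for all $k>K$. Let
\[
G_k=C_k+o_k\quad\text{for }k\le K,\qquad G_k=C_k\quad\text{for }k>K .
\]
Then $G_k=0$ for $k<0$, and $\ninf{\bar G_k-\bar C_k}\le\Delta/4$ for $k\ge1$. So $\phi_k$ is greedy for $\bar G_k$ with margin $\Delta/2$ for all $k\ge1$.

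Let $\pi_0$ be uniform and $\pi_k=\phi_k$ for $k\ge1$. Prescribe $\zeta_k=G_k-c-g'\Pi\pi_kG_k$ for $k\ge0$, which indeed vanishes for $k>K$. By induction on $k$, greedy StaQ plays $\pi_k$ on $\cF$ and obtains the Q-function $G_k$.

\emph{Step 4: positive temperature.} Call two actions at a state \emph{copies} if they have the same cost and transitions. We have found $\Delta'\in(0,1)$ such that, at every state and every iteration $k\ge1$, the greedy action beats all actions other than its copies by $\Delta'$.

Unregularized values are Lipschitz in the policy, and regularization changes them by at most $\tau\log N/(1-\gamma)$. Hence the following holds for small $\tau$, uniformly in $k$. If a policy puts mass at most $Ne^{-\Delta'/(2\tau)}$ outside the $k$-th greedy action and its copies at every state, then its regularized value and Q-function are within $\Delta'/4$ of the greedy ones.

Now run StaQ at such a temperature, and suppose that all its Q-functions before iteration $k$ are within $\Delta'/4$ of the greedy ones. This is true for $k=1$, as both algorithms start from the uniform policy. Their average then has margin at least $\Delta'/2$, so $\pi_k$ satisfies the mass bound. By induction, StaQ stays within $\Delta'/4$ of greedy StaQ at every iteration.

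Let $k>K$. Under greedy StaQ, the state $f=1-\one_{\{k+1\}}$ has cost value $1$ at iteration $k$ and $0$ at iteration $k+1$. Returning to rewards, the regularized values of StaQ therefore satisfy
\[
V^\star(f)-V^{\pi_k}(f)\ge V^{\pi_{k+1}}(f)-V^{\pi_k}(f)\ge1/2 .
\]
Action $k+2$ leads from any state of $\cF$ to $f$ with probability at least $(g'-g)/\gamma$. Since $e_k=\gamma P(V^\star-V^{\pi_k})$ and $V^\star\ge V^{\pi_k}$, we get $\ninf{e_k}\ge(g'-g)/2$ for all $k>K$. Finally, multiplying the rewards and $\tau$ by the same factor leaves all policies unchanged, so any $\tau>0$ can be used.
\end{proof}

A \emph{spike} is a signal $s$ with $\bar s\ge0$, $\bar s(0)=0$ and $s(0)\ge1$. It looks best at time $0$ and then turns out to be costly. Spikes let us add a layer of unit height on top of a signal.

\begin{lem}[Adding a layer]\label{lem:layer}
Suppose that $\cK$ contains a spike. Let $p\in\cK$ satisfy $\bar p\le L$ for a constant $L$. A signal $f$ is generated if, at every $t$, either
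\[
f(t)=p(t),\qquad\text{or}\qquad\bar p(t)=L\ \text{ and }\ p(t)\le f(t)\le L+1 .
\]
In particular, taking $p=0$ and $L=0$, every $\one_I$ is generated.
\end{lem}

\begin{proof}
In the first case, let $p_t=p$. In the second, let $p_t$ be a convex combination of $p$ and $L+s(\cdot-t)$ with $p_t(t)=f(t)$, where $s$ is the spike. In both cases $\bar p_t\ge\bar p$ everywhere, with equality at $t$. This implies \eqref{eq:gen}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
The equivalence follows from the first claim and Theorem~\ref{thm:conv}. For the first claim, we build a $g$-closed family of period $N=2M$ and apply Lemma~\ref{lem:real}.

\emph{Parameters.} By assumption, $\rho_0\frac{\gamma}{1-\gamma}>\frac{1-\gamma}{\gamma}$. So we can choose $g<\gamma$, $\varepsilon\in(0,g/2)$ and $n\ge1$ such that, with $\lambda=g-2\varepsilon$,
\begin{equation}\label{eq:param}
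\rho_0\lambda(1-\varepsilon)\frac{1-\lambda^n}{1-\lambda}\ge r:=\frac{1-g}{g}.
\end{equation}
Fix an integer $\ell\ge1/(\rho_0\varepsilon(1-\lambda))$ and let $M_0=2\ell^{n+1}$. Assume that $M\ge M_0$ and $\rho\ge\rho_0$.

\emph{Echoes.} Let $D:\mathbb Z\to\mathbb R$ be supported on an interval $[a,a+M)$. Let $\widehat D$ be the $2M$-periodic signal that equals $D+\rho D(\cdot-M)$ on $[a,a+2M)$. The map $D\mapsto\widehat D$ is linear and does not depend on the choice of $a$. Call $D$ \emph{balanced} if $\sum_l\beta^{-l}D(l)=0$. For balanced $D$, we claim that
\begin{equation}\label{eq:echo}
\overline{\widehat D}(k)=w_0(1-\rho^2)\,\beta^{k-1}\sum_{l<k}\beta^{-l}D(l)\qquad\text{for }a\le k\le a+2M .
\end{equation}
The right-hand side vanishes at both endpoints, so it extends periodically. On $[a,a+2M)$ we have $\widehat D-\rho\widehat D(\cdot-M)=(1-\rho^2)D$. By \eqref{eq:rec}, both sides of \eqref{eq:echo} therefore satisfy $X(k+1)=\beta X(k)+w_0(1-\rho^2)D(k)$. Their difference is periodic and is multiplied by $\beta$ at each step, so it is zero.

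\emph{The family.} Write $\ind_I$ for the ordinary, non-periodic indicator, so that $\widehat{\ind_I}=\one_I+\rho\one_{I+M}$. Let $I_j=[0,\ell^j)$ and $D_0=0$. For $1\le j\le n$, define
\[
B_j=\lambda D_{j-1}+\varepsilon_j\ind_{I_j},\qquad D_j=B_j-\ind_{I_j},
\]
and let $B_{n+1}=\lambda D_n+\varepsilon_{n+1}\ind_{[-\ell^{n+1},0)}$. Here $\varepsilon_j$ is the number that makes $B_j$ balanced.

We check by induction that $0\le\varepsilon_j\le\varepsilon$. If this holds for the earlier indices, then
\begin{equation}\label{eq:D}
D_{j-1}=-\sum_{i=1}^{j-1}\lambda^{j-1-i}(1-\varepsilon_i)\ind_{I_i}.
\end{equation}
This sequence takes values in $[-\frac1{1-\lambda},0]$, is supported on $I_{j-1}$, and is nondecreasing on $[0,\infty)$. Both terms of $B_j$ are supported in one interval of length $M$, on which the weights $\beta^{-l}$ differ by a factor at most $1/\rho$. Hence
\[
0\le\varepsilon_j\le\frac{\ell^{j-1}}{\rho(1-\lambda)\ell^j}\le\varepsilon .
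\]

Let $\cF$ consist of all the $\one_I$, the signals $\widehat D_1,\dots,\widehat D_n$, and $\sigma=g^{-1}\one_{\{0\}}$. Every $\widehat B_j$ belongs to $\cK$, since it uses a budget of at most $\lambda+(1+\rho)\varepsilon\le g$. The signal $g\sigma=\one_{\{0\}}$ belongs to $\cK$ and is a spike. By Lemma~\ref{lem:layer}, all the $\one_I$ are generated.

\emph{Each $\widehat D_j$ is generated.} For $j\le n$, the sequence $B_j$ is balanced and nondecreasing on $I_j$. Its weighted partial sums are therefore nonpositive. By \eqref{eq:echo}, $p=\widehat B_j$ satisfies $\bar p\le0$, with equality on $[\ell^j,2M)$. Consider
\[
f=1+\widehat D_j=p+1-\widehat{\ind_{I_j}} .
\]
On $I_j$ we have $f=p$. On $[\ell^j,2M)$ we have $p\le f\le1$, because $\widehat{\ind_{I_j}}\le1$ and $D_j\le0$. Lemma~\ref{lem:layer} with $L=0$ shows that $f$ is generated, and hence so is $\widehat D_j$.

\emph{The signal $\sigma$ is generated.} The balanced sequence $B_{n+1}$ is nonnegative before time $0$ and nonpositive from then on. By \eqref{eq:echo}, the average of $\widehat B_{n+1}$ is nonnegative, and it is zero at time $M$. By \eqref{eq:D} and \eqref{eq:param},
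\[
\widehat B_{n+1}(M)=\rho\lambda D_n(0)\le-r .
\]
Shifting and scaling down, we obtain $p\in\cK$ with $\bar p\ge0$, $\bar p(0)=0$ and $p(0)=-r$. Take
\[
p_t=r+p(\cdot-t)\quad\text{for }t\ne0,\qquad p_0=r+g\sigma .
\]
For every $t$ we have $\bar p_t\ge r$, with equality at $t$. Moreover, $p_t(t)=0=\sigma(t)$ for $t\ne0$, and $p_0(0)=r+1=\sigma(0)$. So \eqref{eq:gen} holds, and $\cF$ is $g$-closed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}
We first prove a more precise criterion.

\begin{lem}\label{lem:all}
Let $1\le m<M$ and $\theta=\sum_{i=m}^{M-1}w_i$. The triple $(\gamma,\beta,M)$ is unsafe if
\[
\gamma^2\rho\,\theta(1-\theta)^2>(1-\gamma)(1-\gamma+\rho).
\]
\end{lem}

\begin{proof}
Choose $g<\gamma$ and $n\ge1$ such that, with $U=(1-g^n)/(1-g)$,
\begin{equation}\label{eq:param2}
g^2\rho\,\theta(1-\theta)^2\ge(1-g)(1/U+\rho).
\end{equation}
We build a $g$-closed family of period $N=(n+4)M$.

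\emph{The family.} For $1\le j\le n$, let $I_j=(-(n+2-j)M,0]$ and $f_j=gf_{j-1}+\one_{I_j}$, with $f_0=0$. The signal $F=f_n/U$ is nondecreasing on $[1,N]$. It equals $0$ on $[1,3M]$ and $1$ on $(-2M,0]$. Define
\[
H=\frac g{1/U+\rho},\qquad r=\rho\,\theta(1-\theta)H,\qquad\nu=1-\frac{1-g}{1-\theta H/U}.
\]
Since $H/U<g$, we have $\nu\in(0,1)$ and $1-\nu\le(1-g)/(1-\theta)$. Consider the signals
\begin{align*}
a&=\theta HF,\\
b&=HF(\cdot+m)+\rho(1-\theta)H\one_{[1,M-m]}-\rho\theta H\one_{(M-m,M]},\\
\sigma&=a-\rho\theta H\one_{(M-m,M]}+\tfrac{\nu r}{1-\nu}\one_{\{M+1\}},\\
u&=\nu(\sigma+r)+(1-\nu)a .
\end{align*}
Let $\cF$ consist of all the $\one_I$, the signals $f_1,\dots,f_n$, and $\sigma$. The signals $a$, $b$ and $u$ use the budgets $\theta H/U<g$, $H/U+\rho H=g$ and $\nu+(1-\nu)\theta H/U=g$ respectively. So all three belong to $\cK$.

Any $m$ of the weights sum to at most $w_0+\dots+w_{m-1}=1-\theta$. Therefore
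\begin{equation}\label{eq:sigma}
\bar\sigma+r\ge\bar a\ge0,\qquad\text{with both equalities at time }M+1 .
\end{equation}

\emph{The $\one_I$ and the $f_j$ are generated.} Let $s=g(\sigma(\cdot+M+1)+r)\in\cK$. By \eqref{eq:param2},
\[
s(0)=\frac{gr}{1-\nu}\ge\frac{g\rho\,\theta(1-\theta)^2H}{1-g}\ge1 .
\]
With \eqref{eq:sigma}, this shows that $s$ is a spike, so all the $\one_I$ are generated. For $f_j$, take $p=gf_{j-1}$ and $L=\max p$. Outside $I_j$ we have $f_j=p$. If $t\in I_j$, then $p=L$ on $[t-M,t]$, so $\bar p(t)=L$ and $f_j(t)=L+1$. Lemma~\ref{lem:layer} applies.

\emph{The signal $\sigma$ is generated.} The difference $\varphi=b-a$ takes the following values:
\[
\begin{array}{c|ccccc}
t&(-2M,-m]&(-m,0]&[1,M-m]&(M-m,M]&(M,2M]\\\hline
\varphi(t)/H&1-\theta&-\theta&\rho(1-\theta)&-\rho\theta&0
\end{array}
\]
On $(2M,N-m]$ we have $\varphi\ge0$, by the monotonicity of $F$.

The table gives $\bar\varphi(1)=0$, and $\varphi(t)=\rho\varphi(t-M)$ for $t\in[1,M]$. By \eqref{eq:rec}, $\bar\varphi=0$ on $[1,M+1]$. We also have $\bar\varphi\ge0$ on $(2M,N]$. Indeed, for $t\le N-m+1$ the window contains only nonnegative entries. For larger $t$, the entries $-\theta H$ have total weight at most $1-\theta$, and all other entries equal $(1-\theta)H$.

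By \eqref{eq:sigma}, $\bar u=\bar a+\nu(\bar\sigma+r-\bar a)\ge\bar a$, with equality at $M+1$. Also $u(M+1)=\frac{\nu r}{1-\nu}=\sigma(M+1)$. For $t\in[1,N]$, choose
\[
p_t=\begin{cases}
b&\text{if }t\in(M-m,M],\\
u&\text{if }t=M+1,\\
\text{whichever of $a$ and $b$ has the smaller average at $t$}&\text{if }t\in[M+2,2M],\\
a&\text{otherwise.}
\end{cases}
\]
In each case, $p_t(t)=\sigma(t)$ and $\bar p_t(t)=\min\{\bar a(t),\bar b(t),\bar u(t)\}$. So $\cF$ is $g$-closed, and Lemma~\ref{lem:real} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\theta_m=\sum_{i\ge m}w_i$ and $v=1-w_0^2$. We first find $m$ with $\theta_m(1-\theta_m)^2\ge v/9$.

If $w_0\ge1/2$, take $m=1$. Then $\theta_1(1-\theta_1)^2=vw_0^2/(1+w_0)\ge v/6$.

If $w_0<1/2$, then $\beta\ge1-w_0>1/2$. Let $m$ be the first index with $\theta_m\le1/2$. We have $m<M$, since $\theta_{M-1}\le w_0$. Moreover,
\[
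1/2<\theta_{m-1}=\theta_m+w_m/\beta\le3\theta_m .
\]
On $[1/6,1/2]$, the function $\theta(1-\theta)^2$ is at least $25/216>1/9$.

With this choice of $m$, the hypothesis $\Gamma>9(1+\frac\rho{1-\gamma})$ implies that of Lemma~\ref{lem:all}.

For the last claim, $M\ge2$ gives $w_0\le1/(1+\beta)$, and hence $v\ge3\beta/4\ge3\rho/4$. Let $t=(1-\gamma)/\gamma$, so that $t^2=\rho v/\Gamma$. Then
\[
\frac1\Gamma\Big(1+\frac\rho{1-\gamma}\Big)=\frac1\Gamma+\frac{t^2+t}{v}\le\frac2\Gamma+\sqrt{\frac4{3\Gamma}},
\]
which is less than $1/9$ when $\Gamma\ge150$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:fixed}}
\begin{proof}
As $\gamma\to1$, we have $\beta\to0$, $(1-w_0)/\beta\to1$ and $\rho/(1-\gamma)=\sqrt\kappa\,\beta^{(M-1)/2}\to0$. In particular, $\rho(1-w_0)/(1-\gamma)^2\to\kappa$. If $\kappa>1$, Lemma~\ref{lem:all} with $m=1$ applies for $\gamma$ close to $1$.

Let $\kappa<1$, and fix any MDP and any $U>\limsup_k\ninf{e_k}$. By \eqref{eq:y} and \eqref{eq:improve}, for all large $j$,
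\[
e_{j+1}-e_j\le\frac2{1-\gamma}\ninf{\tilde\epsilon_j}\one\le\zeta U\one,\qquad\zeta:=\frac{2\rho}{(1-\rho)(1-\gamma)} .
\]
So, for large $k$ and $0\le i<M$, the entries of $q_{k-M-i}-x_k=\bar e_k-e_{k-M-i}$ lie in $[-U,2M\zeta U]$. Using $Tx_{k+1-M}\ge T_kx_{k+1-M}$ and then $T_{k-i}x_k\le T_kx_k$, we get
\begin{align*}
J_k&\le\sum_{i\ge1}w_i(T_{k-i}q_{k-M-i}-T_kq_{k-M-i})\\
&\le\gamma\sum_{i\ge1}w_i(P_{k-i}-P_k)(q_{k-M-i}-x_k)\le\gamma(1-w_0)(1+2M\zeta)U\one .
\end{align*}
Combining this with \eqref{eq:z}, \eqref{eq:id} and the first inequality of Lemma~\ref{lem:res} gives
\[
\limsup_k\ninf{e_k}\le\Big(\gamma+\frac{\gamma^2\rho(1-w_0)}{1-\gamma}(1+2M\zeta)\Big)U .
\]
The factor in parentheses equals $\gamma+(1-\gamma)(\kappa+o(1))$ and does not depend on the MDP. It is less than $1$ for $\gamma$ close to $1$. Letting $U$ decrease to $\limsup_k\ninf{e_k}$, which is finite, shows that this limit is zero.
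\end{proof}

\end{document}
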